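# The Exact Pareto Frontier of Regret, Safety and Statistical Inference in Linear Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

How accurately can a linear bandit estimate its parameter within a regret budget $R$ and a safety budget $V$? Shao and Fang (2026) proved a lower bound of order $(R+V)^{-1/2}$ using one three-armed example. They matched its exponent when $R=\tilde O(T^\beta)$, $\beta\ge1/2$, and $V$ is polylogarithmic. We determine the frontier with its leading constant, for every finite arm set and any number of constraints. The optimal error is asymptotically the value of a convex design program. When $R\gg\sqrt{T\log T}$, one algorithm attains this value on all environments with a given Slater margin, and no policy that meets the budgets improves on it throughout any neighborhood. On nondegenerate environments, a horizon-free algorithm attains the exact frontier for budgets growing anywhere strictly between $\log T$ and $T$. Both algorithms observe only the cost of the pulled arm, and both allow $V=0$.

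## 1. Introduction

Linear stochastic bandits model sequential decisions in which an action's mean reward is linear in an unknown parameter $\theta$. In a clinical trial, three demands fall on the same sequence of decisions. Participants should be treated well, side effects should stay within an agreed limit, and the data should yield an accurate estimate of $\theta$.

Shao and Fang (2026) formalized this trade-off. Their Theorem 3.1 gives the minimax lower bound
$$\frac{5\sigma}{2\sqrt{V+10R}}\tag{1}$$
on the expected estimation error, where $\sigma$ is the noise level. For $\beta\in[1/2,1)$, their algorithm SERMiSC has regret $\tilde O(T^\beta)$, violation $\tilde O(1)$ and error $O(T^{-\beta/2})$. These results fix an exponent. They leave open the best error on a given environment, the value of a large safety budget, and the range $\beta<1/2$.

**Contributions.**

1. *Sharp lower bounds.* We replace (1) by the value $F_T(\nu)$ of a convex program. The bound holds around every environment $\nu$, with leading constant one (Theorems 3.1 and 3.3).

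2. *Matching algorithms.* Our first algorithm meets both budgets and has error $(1+o(1))F_T(\nu)$ uniformly in $\nu$ (Theorem 4.1). Our second needs no horizon and covers every $\beta\in(0,1)$ on nondegenerate environments (Theorem 4.2). On those environments it supplies the interleaved algorithm that Shao and Fang ask for.

3. *The minimax value.* We identify the minimax error up to a factor $1+o(1)$ (Corollary 4.3). With one constraint, Slater margin $\delta$ and dimension at least three, its order is $\min\{R,V+\delta R\}^{-1/2}$. Thus (1) does not give the minimax order when $V\gg R$.

### 1.1. Related Works

**Trade-off between Regret and Inference.** Simchi-Levi and Wang (2023) established the inverse-square-root law for multi-armed bandits. Erraqabi et al. (2017) and Lin et al. (2026) compare adaptive designs with oracle allocations for weighted combinations of reward and error. Qin and Russo (2024) combine regret with best-arm identification. Duan et al. (2026) show that diverse covariates can remove the conflict.

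The closest recent work is by Ma et al. (2026). They bound the product of root regret and confidence-interval length by a geometric coefficient, and match it up to constant factors for multi-armed, unit-ball and Hölder bandits. Wang and Zhang (2026) find a frontier for KL-regularized regret up to logarithmic factors. These works have no safety constraints. We keep the criterion of Shao and Fang and obtain bounds whose ratio tends to one.

**Safety-aware Bandits.** Liu et al. (2021) enforce cumulative constraints with virtual queues. Logarithmic regret under gap or nondegeneracy conditions is known for several knapsack models (Flajolet and Jaillet, 2015; Li et al., 2021; Kumar and Kleinberg, 2022; Elumar et al., 2025). Accounting for regret by reduced costs is standard there. Our planning step uses the optimism principle of Agrawal and Devanur (2014). The attraction of a scaled queue to the Lagrange multiplier is an idea of Huang and Neely (2011).

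**Experimental Design.** We use concave information functions (Pukelsheim, 2006), the optimality condition of Kiefer and Wolfowitz (1960), and tracking (Garivier and Kaufmann, 2016). Gap-weighted designs appear in Lattimore and Szepesvári (2017). The Gaussian prior argument follows local asymptotic minimax theory (van der Vaart, 1998).

## 2. Preliminaries

### 2.1. Notation

We write $\Delta_K$ for the simplex on $[K]$ and $\|\cdot\|$ for the Euclidean norm. Vector inequalities are coordinatewise. For an allocation $n\in\mathbb R_+^K$, with the features $x_a$, mean rewards $\mu_a$ and mean costs $c_a$ defined below, set
$$|n|=\sum_a n_a,\quad \mu(n)=\sum_a n_a\mu_a,\quad c(n)=\sum_a n_ac_a,\quad M(n)=\sum_a n_ax_ax_a^\top .$$
The letter $C$ and the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on the arms, $\sigma$, $m$ and $\delta$. In statements about a fixed regular environment or fixed budget curves, they may depend on those too.

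### 2.2. Problem Formulation

The known features $x_1,\dots,x_K$ span $\mathbb R^d$. After rescaling, $\|x_a\|\le1$ and $\theta$ lies in the unit ball $\Theta$. In round $t$ the learner pulls $a_t$ and observes:

- a reward $y_t=\mu_{a_t}+\eta_t$, where $\mu_a=\langle x_a,\theta\rangle$ and the $\eta_t$ are i.i.d. $N(0,\sigma^2)$;
- a cost $Z_t=Z_t(a_t)\in[-1,1]^m$, where the $Z_t(a)$ are i.i.d. over time, independent of the reward noise, and have unknown mean $c_a$.

An environment $\nu$ consists of $\theta$ and the cost laws. Let $\mathcal V$ be the class of environments satisfying the following condition for a fixed $\delta\in(0,1]$.

**Assumption 2.1** (Slater). Some $p^\delta\in\Delta_K$ has $c(p^\delta)\le-\delta\mathbf 1$.

Let $p^*$ maximize $\mu(p)$ over $p\in\Delta_K$ with $c(p)\le0$, and put $\mu^*=\mu(p^*)$. A policy consists of a sampling rule and an estimator. With $N(t)$ the vector of pull counts, its regret, safety cost and error are
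$$\mathcal R_\nu(t)=t\mu^*-\mu(\mathbb E N(t)),\qquad \mathcal C_\nu(t)=c(\mathbb EN(t)),\qquad \mathrm{err}_\nu(t)=\mathbb E\|\hat\theta_t-\theta\|.$$
Given $R\ge0$ and $V\in\mathbb R^m_+$, the policy *meets the budgets* at $\nu$ if $\mathcal R_\nu(T)\le R$ and $\mathcal C_\nu(T)\le V$. We write $\mathcal B_\zeta(\nu)$ for the environments with the cost laws of $\nu$ and a parameter within distance $\zeta$ of $\theta$.

## 3. Pareto Optimal Trade-off

Under a fixed design with information matrix $M$, least squares has expected error
$$\psi(M)=\sigma\,\mathbb E\|M^{-1/2}\xi\|,\qquad \xi\sim N(0,I).$$
We set $\psi=\infty$ on singular matrices. An oracle choosing the design with knowledge of $\nu$ would solve the convex program
$$F_T(\nu)=\min_{n\in\mathcal N(\nu)}\psi(M(n)),\qquad \mathcal N(\nu)=\{n\ge0:\ |n|=T,\ \mu(n)\ge T\mu^*-R,\ c(n)\le V\}.\tag{2}$$
The reward it can give up in exchange for information is the *effective budget*
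$$B(\nu)=R+\max\{\mu(n):n\ge0,\ |n|=T,\ c(n)\le V\}-T\mu^*\ \ge R .$$

Our finite-time results involve a lower bound $b$ on the effective budget and an accuracy $\varepsilon$ satisfying
$$T\ge2,\qquad 0<b\le T,\qquad 0<\varepsilon\le\varepsilon_0,\qquad \varepsilon^{3/2}b\ge C_0\sqrt{T\log T}.\tag{3}$$
Here $\varepsilon_0$ is a sufficiently small constant and $C_0$ a sufficiently large one. Whenever $b\gg\sqrt{T\log T}$, we can take $\varepsilon\to0$.

**Theorem 3.1** (Sharp Pareto Lower Bound). *Assume (3). Let $\nu\in\mathcal V$ have $\|\theta\|\le1-\varepsilon$ and $B(\nu)\ge b$. If a policy meets the budgets on $\mathcal B_\varepsilon(\nu)$, then some $\nu'\in\mathcal B_\varepsilon(\nu)$ satisfies*
$$\mathrm{err}_{\nu'}(T)\ge(1-C\varepsilon)\max\{F_T(\nu),F_T(\nu')\}.$$

The theorem needs no gap or uniqueness condition. Appendix A contains the full proof.

*Proof Sketch of Theorem 3.1.*

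**Step 1: Reduction to a Gaussian Prior.** The posterior is Gaussian under any sampling rule. By convexity, the Bayes error is at least $\psi$ of the prior information plus the expected sample information.

**Step 2: Shaping the Prior.** We take as prior information $\varepsilon M_0$, where $M_0$ maximizes the determinant over the designs in $\mathcal N(\nu)$. This is worth only an $\varepsilon$ fraction of a feasible design.

**Step 3: Stability of the Feasible Set.** Every feasible information matrix is at most $dM_0$. The prior therefore varies little in directions that can be sampled heavily, and the rewards of feasible allocations change by $O(\varepsilon b)$. This holds even if the optimal policy changes. $\square$

Under the usual nondegeneracy condition, the frontier takes a simpler form that extends far below $\sqrt T$.

**Definition 3.2** (Regularity). A pair $(\mu,c)$ is *regular* if there are $p^*\in\Delta_K$ with support $A$ and $\lambda\in\mathbb R_+^m$ with support $J$ such that:

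1. the vectors $(1,c_{a,J})$, $a\in A$, form a basis of $\mathbb R^{1+|J|}$;
2. $c_j(p^*)=0$ for $j\in J$, and $c_j(p^*)<0$ otherwise;
3. the reduced cost $g_a=\mu(p^*)-\mu_a+\langle\lambda,c_a\rangle$ is zero on $A$ and positive elsewhere.

Then $p^*$ and $\lambda$ are the unique primal and dual optima, and they solve invertible linear systems. So all nearby pairs are regular with the same $A$ and $J$, and $p^*,\lambda,g$ are locally Lipschitz. With $g(n)=\sum_an_ag_a$, every policy satisfies
$$\mathcal R_\nu(t)+\langle\lambda,\mathcal C_\nu(t)\rangle=g(\mathbb EN(t)).\tag{4}$$

Let $H$ be the orthogonal complement of $\operatorname{span}\{x_a:a\in A\}$, and let $z_a$ be the projection of $x_a$ onto $H$. Regard $M_\perp(n)=\sum_an_az_az_a^\top$ as an operator on $H$, and define
$$\Psi(\nu)=\min\{\psi(M_\perp(w)):\ w\ge0,\ w_A=0,\ g(w)=1\}.\tag{5}$$
If $H=\{0\}$, set $\Psi=0$. If $H\ne\{0\}$ and $R,\|V\|=o(T)$, Lemma A.4 gives $F_T(\nu)\sim\Psi(\nu)/\sqrt{R+\langle\lambda,V\rangle}$. Regret and safety are thus exchanged at the rate $\lambda$.

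**Theorem 3.3** (Lower Bound for Small Budgets). *Let $\nu$ be regular with $\|\theta\|<1$ and $H\neq\{0\}$. Suppose $B_T=R_T+\langle\lambda,V_T\rangle$ satisfies $\log T\ll B_T\le T$. For all small $\zeta>0$, any policies meeting the budgets $(R_T,V_T)$ on $\mathcal B_\zeta(\nu)$ satisfy*
$$\liminf_{T\to\infty}\ \sqrt{B_T}\sup_{\nu'\in\mathcal B_\zeta(\nu)}\mathrm{err}_{\nu'}(T)\ge(1-C\zeta)\Psi(\nu).$$

## 4. Algorithm Design

Both algorithms use a small part of the rewards to make decisions and reserve the other rewards for estimation. Least squares on the reserved rewards is then exactly Gaussian given the design. *Projected least squares* means least squares followed by projection onto $\Theta$, with output $0$ if the design is singular. We write $\varphi=\psi^{-2}$.

### 4.1. Fixed Horizon: All Environments

**Algorithm 1: Reserve, Plan, Execute.** The input is $T,R,V,b,\varepsilon$. Put $T_0=\lceil\varepsilon b\rceil$, $T_1=\lceil\varepsilon T\rceil$ and $u=4\varepsilon b$.

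- **Phase I: Reserve** ($T_0$ rounds). In rounds that are perfect squares, cycle through the arms. Let $\tilde c_a$ be the mean cost observed for arm $a$ in those rounds, initially $0$. In other rounds, sample from a minimizer of $\max_j\tilde c_j(p)$ over $\Delta_K$.

- **Phase II: Plan** ($2T_1$ rounds). From the $s_a$ observations of arm $a$ made so far in this phase, form means $\hat\mu_a,\hat c_a$, clipped to $[-1,1]$ and initially $0$. Put
$$e_a=\min\Big\{2,\ \max(\sigma,1)\sqrt{2\log(2K(m+1)T^3)/s_a}\Big\},\quad \mu_a^+=\hat\mu_a+e_a,\quad c_a^-=\hat c_a-e_a\mathbf 1 .$$
  Sample $a_t\sim p_t$ as follows, taking $p_t$ uniform if its program is infeasible.
  - (a) For $T_1$ rounds, $p_t$ maximizes $\mu^+(p)$ subject to $c^-(p)\le0$. Let $\bar\mu$ be the average of the values $\mu^+(p_t)$.
  - (b) For $T_1$ rounds, $p_t$ maximizes $\varphi(M(p))$ subject to $T\mu^+(p)\ge T\bar\mu-R+u$ and $Tc^-(p)\le V$. Let $\bar p$ be the average of these $p_t$.

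- **Phase III: Execute** (all remaining rounds). In the $s$-th round of this phase, pull an arm maximizing $s\bar p_a-N'_a$, where $N'$ counts the pulls made in this phase. Output projected least squares on the Phase III rewards.

**Theorem 4.1** (Uniform Upper Bound). *Assume (3). On every $\nu\in\mathcal V$ with $B(\nu)\ge b$, Algorithm 1 meets the budgets and has*
$$\mathrm{err}_\nu(T)\le(1+C\varepsilon)F_T(\nu).$$
*Moreover, $\mathcal R_\nu(t)\le tR/T+3\varepsilon b$ for all $t\le T$, and $\mathcal C_\nu(t)\le tV/T$ for all $t_0\le t\le T$, where $t_0$ is a constant.*

The choice $b=\min\{R,T\}$ covers all of $\mathcal V$. A start-up period cannot be avoided in general, because the first pull is made without any cost information. The proof is in Appendix B.

### 4.2. Unknown Horizon: Small Budgets

Now let the budgets at time $t$ be $rG(t)$ and $vG(t)$, with $r\ge0$ and $v\in\mathbb R_+^m$. Here $G$ is continuous, increasing and concave, with $G(0)=0$ and $\log t\ll G(t)\ll t$. An example is $G(t)=t^\beta$ for any $\beta\in(0,1)$.

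Let $t_k=\lceil G^{-1}(k)\rceil$. Epoch $k$ consists of the rounds $t_k\le t<t_{k+1}$, in which $k\le G(t)<k+1$. Its length $\ell_k$ tends to infinity because $G^{-1}$ is convex and superlinear. Fix $k_0\ge1$ with $\ell_k\ge9K^2$ for all $k\ge k_0$, and define
$$\varepsilon_k=\min\Big\{1,\ \sup_{l\ge k}\Big(\frac{\log t_{l+1}}{l}\Big)^{1/8}\Big\},\qquad f_k=\Big\lceil\sum_{l=k_0}^k\varepsilon_l^4\Big\rceil .$$

**Algorithm 2: Pilot, Design, Control.** Pull arm 1 before epoch $k_0$. Initialize $Q=0\in\mathbb R^m$ and $W=0\in\mathbb R^K$. In each epoch $k\ge k_0$, do the following.

1. **Pilot.** If $f_k>f_{k-1}$, pull every arm once. Let $\hat\mu_a,\hat c_a$ be the means of the $f_k$ pilot observations of arm $a$.
2. **Design.** If $(\hat\mu,\hat c)$ is regular with $\hat H\ne\{0\}$, let $\hat w$ solve (5) for this pair and set $n^{(k)}=(1-\varepsilon_k)(r+\langle\hat\lambda,v\rangle)\hat w$. Otherwise, or if $|n^{(k)}|>\sqrt{\min\{f_k,\ell_k\}}$, set $n^{(k)}=0$. Add $n^{(k)}$ to $W$, and pull each arm $a$ until its total number of design pulls is $\lfloor W_a\rfloor$.
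3. **Control.** In the remaining rounds, pull an arm maximizing $\hat\mu_a-\langle Q_t,\hat c_a\rangle/f_k$.

After every round of the epoch, update
$$Q_{t+1}=[Q_t+Z_t-D_t]^+,\qquad D_t=(v-\varepsilon_k^2\mathbf 1)\,\mathbb I\{t=t_k\}.$$
At any time, output projected least squares on all non-pilot rewards. Steps 1 and 2 take at most $2K+\sqrt{\ell_k}\le\ell_k$ rounds, so the algorithm is well defined.

**Theorem 4.2** (Horizon-free Upper Bound).

1. *There is a constant $\tau_0$ such that $\mathcal C_\nu(t)\le vG(t)$ for all $\nu\in\mathcal V$ and $t\ge\tau_0$. The realized cost $\sum_{i\le t}Z_i$ obeys the same bound with probability $1-O(t^{-4})$.*
2. *Let $\nu\in\mathcal V$ be regular with $r+\langle\lambda,v\rangle>0$. For all large $t$, we have $\mathcal R_\nu(t)\le rG(t)$ and*
$$\mathrm{err}_\nu(t)\le\frac{(1+o(1))\,\Psi(\nu)}{\sqrt{(r+\langle\lambda,v\rangle)G(t)}}+O(t^{-1/2}).$$
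*These statements hold uniformly over a neighborhood of $(\theta,c)$.*

If the optimal support spans $\mathbb R^d$, then $\Psi=0$, and the rate $t^{-1/2}$ is attained with arbitrarily slowly superlogarithmic regret. The proof is in Appendix C.

### 4.3. Pareto Optimality of the Proposed Algorithms

Let $\Pi(R,V)$ be the class of policies that meet the budgets on all of $\mathcal V$.

**Corollary 4.3** (Exact Frontier).

*(a) If $\sqrt{T\log T}\ll R\le T$, then uniformly in $V\ge0$,*
$$\inf_{\Pi(R,V)}\ \sup_{\nu\in\mathcal V}\mathrm{err}_\nu(T)=\Big(1+O\Big(\big(T\log T/R^2\big)^{1/3}\Big)\Big)\sup_{\nu\in\mathcal V}F_T(\nu).$$

*(b) If $m=1$, $d\ge3$, $\delta\le1/2$ and $0<R\le T$, then*
$$\sup_{\nu\in\mathcal V}F_T(\nu)\asymp\min\{R,\ V+\delta R\}^{-1/2},$$
*with constants depending only on the arms and $\sigma$.*

*(c) Let the budgets be $(rG(T),vG(T))$. At every regular $\nu\in\mathcal V$ with $\|\theta\|<1$, $H\ne\{0\}$ and $r+\langle\lambda,v\rangle>0$, Algorithm 2 attains the lower bound of Theorem 3.3 as $T\to\infty$ and then $\zeta\to0$.*

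Appendix D proves the corollary. Table 1 compares the guarantees.

*Table 1. Comparison with SERMiSC (Shao and Fang, 2026).*

| | SERMiSC | Algorithm 1 | Algorithm 2 |
|---|---|---|---|
| Error | optimal exponent | optimal constant on all $\nu\in\mathcal V$ | optimal constant on regular $\nu$ |
| Regret budget | $\tilde O(T^\beta)$, $\beta\ge\frac12$ | $\gg\sqrt{T\log T}$ | $\gg\log T$, on regular $\nu$ |
| Final safety cost | $\tilde O(1)$ | $\le V$, any $V\ge0$ | $\le vG(T)$, any $v\ge0$ |
| Costs used | all arms, in its second phase | pulled arm | pulled arm |
| Horizon | known | known | unknown |

*Remark 4.4* (Other Noise). For i.i.d. $\sigma$-subGaussian noise, the budget guarantees are unchanged and the error bounds lose at most a factor $\sqrt{\pi/2}$. Indeed, the conditional error is at most $\sigma\sqrt{\operatorname{tr}M^{-1}}$. This is at most $\sqrt{\pi/2}\,\psi(M)$, by Jensen's inequality applied to $(|\xi_i|)_i$ in an eigenbasis of $M$.

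## 5. A Worked Example

The construction behind (1) has $\theta=(1,0)$, features $(0.2,0),(0.4,0),(0.1,0.1)$ and costs $-1,1,2$. Rescaling brings it within our normalization, and we report values in the original units.

This environment is regular, with $A=\{1,2\}$, $\lambda=0.1$, $g_3=0.4$ and $z_3=0.1$. Program (5) gives $\Psi=\sigma\sqrt{80/\pi}$, so the frontier is asymptotically
$$\frac{20\sqrt{2/\pi}\;\sigma}{\sqrt{V+10R}}\approx\frac{15.96\,\sigma}{\sqrt{V+10R}}.$$
This is about $6.4$ times (1), and Algorithm 2 attains it.

Now add $K-3$ arms with feature $(0.1,0)$ and cost $2$. The frontier does not change. A design that samples all arms outside $A$ equally often spends only a fraction $1/(K-2)$ of its budget on arm 3, so its error is larger by a factor $\sqrt{K-2}$.

## 6. Conclusion

The trade-off among regret, safety and estimation is given to first order by the design program (2). Not knowing the rewards and costs has a vanishing relative effect on the error.

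**Future Work.** We have not determined the constant for worst-case budgets between $\sqrt T$ and $\sqrt{T\log T}$, or for budgets of order exactly $\log T$. The classical $\sqrt T$ and $\log T$ regret lower bounds (Lattimore and Szepesvári, 2020) prevent either range from extending much further in general. Algorithm 2 has a safety guarantee on irregular environments, but we prove no regret bound for it there. We have also not optimized the dependence of the lower-order terms on $K$, $d$ and $\delta$.

## A. Pareto Optimal Trade-off

Put $\omega=\sqrt{T\log T/\varepsilon}$. Condition (3) implies
$$\omega\le\varepsilon b/C_0,\qquad \varepsilon^3b\ge C_0^2\log T,\qquad \varepsilon\ge T^{-1/3}.\tag{6}$$
The implicit constants below do not depend on $C_0$ or $\varepsilon_0$. Hence any $O(\omega)$ term can be made an arbitrarily small fraction of $\varepsilon b$.

### A.1. Auxiliary Results

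**Lemma A.1.** *The function $\psi$ is convex on positive definite matrices. On positive semidefinite matrices, $\varphi=\psi^{-2}$ is continuous, nondecreasing, positively homogeneous and superadditive, hence concave. It satisfies*
$$\lambda_{\min}(M)/(d\sigma^2)\le\varphi(M)\le2\lambda_{\min}(M)/\sigma^2.$$
*If $M,M'\succeq0$ and $M'\succeq M-sI$ with $s\ge0$, then $\varphi(M')\ge\varphi(M)-2s/\sigma^2$.*

*Proof.* The quantity $(\xi^\top M^{-1}\xi)^{-1}=\min\{y^\top My:\langle y,\xi\rangle=1\}$ is concave and nondecreasing in $M$. Composing with $x\mapsto x^{-1/2}$ and taking expectations shows that $\psi$ is convex and nonincreasing. So $\varphi$ is homogeneous of degree one and $\{\varphi\ge1\}$ is convex, which gives superadditivity on positive definite matrices.

The displayed bounds follow from
$$\sigma\sqrt{2/\pi}\,\lambda_{\min}^{-1/2}\le\psi\le\sigma\sqrt{d/\lambda_{\min}}.$$
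They also give continuity at singular matrices, so the preceding properties extend there.

For the last claim, if $\lambda_{\min}(M)>s$, use $M'\succeq(1-s/\lambda_{\min}(M))M$ and the upper bound on $\varphi$. Otherwise the claimed lower bound is nonpositive. $\square$

Let $\mathcal N^u$ be the subset of $\mathcal N=\mathcal N(\nu)$ on which $\mu(n)\ge T\mu^*-R+u$ and $c(n)\le V-u\mathbf 1$. Let $n^V$ attain the maximum in the definition of $B=B(\nu)$, so that $\mu(n^V)=T\mu^*-R+B$.

**Lemma A.2.** *Let $0<b\le\min\{B,T\}$ and $0\le u\le\delta b/4$. For each $n\in\mathcal N$ there is $n'\in\mathcal N^u$ with $n'\ge(1-4u/(\delta b))n$. Also, $\mathcal N$ contains an allocation whose coordinates are all at least $\delta b/(8K)$. Consequently $\Omega(b)\le F_T(\nu)^{-2}\le O(T)$.*

*Proof.* Put $\alpha=3u/(\delta B)$ and $\gamma=u/(\delta T)$, so that $\alpha+\gamma\le4u/(\delta b)\le1$. Define
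$$n'=(1-\alpha-\gamma)n+\alpha n^V+\gamma Tp^\delta.$$
Then $c(n')\le V-u\mathbf 1$. Since $T\mu^*-R\le T$,
$$\mu(n')\ge T\mu^*-R+\alpha B-2\gamma T\ge T\mu^*-R+u.$$

Next take $u=\delta b/4$ and mix $n'$ with the uniform allocation, giving the latter weight $u/(2T)$. The reward and each cost change by at most $u$, so the mixture lies in $\mathcal N$. Its coordinates are at least $u/(2K)$. Lemma A.1 now gives the bounds on $F_T$. $\square$

For $h\in\mathbb R^d$, let $\nu_h$ have parameter $\theta+h$ and the cost laws of $\nu$. For a given policy, put $n(h)=\mathbb E_{\nu_h}N(T)$.

**Lemma A.3.** *Let $\Lambda\succeq I$ and $h\sim N(0,\sigma^2\Lambda^{-1})$. Suppose $\theta+\mathcal U\subset\Theta$ and $\mathbb P(h\notin\mathcal U)\le T^{-3}$. With $\bar n=\mathbb E[n(h)\mid h\in\mathcal U]$, every policy satisfies*
$$\sup_{h\in\mathcal U}\mathrm{err}_{\nu_h}(T)\ge\psi(2\Lambda+M(\bar n))-O(T^{-3/2}).$$

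*Proof.* Project the estimator onto $\Theta$. This does not increase its error for $h\in\mathcal U$.

The action probabilities and cost laws contribute factors to the likelihood that do not depend on $h$. So the posterior is Gaussian with covariance $\sigma^2(\Lambda+M(N(T)))^{-1}$. For a centered Gaussian vector $X$ and a fixed $z$, symmetry and the triangle inequality give $\mathbb E\|X-z\|\ge\mathbb E\|X\|$. By Jensen's inequality, the Bayes error is therefore at least
$$\mathbb E\,\psi(\Lambda+M(N(T)))\ge\psi(\Lambda+M(\mathbb En(h))).$$
Moreover, $M(\mathbb En(h))\preceq M(\bar n)+T^{-2}I\preceq M(\bar n)+\Lambda$.

The loss is at most $2+\|h\|$. By Cauchy–Schwarz, the event $h\notin\mathcal U$ contributes $O(T^{-3/2})$ to the Bayes error. $\square$

### A.2. Proof of Theorem 3.1

**The prior.** Let $n^0$ maximize $\log\det M(n)$ over $\mathcal N$, and put $M_0=M(n^0)$. First-order optimality gives $\operatorname{tr}(M_0^{-1}M(n))\le d$ on $\mathcal N$. Hence
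$$M(n)\preceq dM_0\qquad\text{for all }n\in\mathcal N.$$
By Lemma A.2, $\lambda_{\min}(M_0)=\Omega(b)$. Take $\Lambda=\varepsilon M_0$, so that $\Lambda\succeq I$ by (6). Let
$$\mathcal U=\{h:h^\top\Lambda h\le C_1\log T\},$$
where $C_1$ is chosen from the $\chi^2_d$ tail so that $\mathbb P(h\notin\mathcal U)\le T^{-3}$. On $\mathcal U$, (6) gives $\|h\|^2=O(\log T/(\varepsilon b))\le\varepsilon^2$.

Put $\kappa=\sqrt{dC_1}\,\omega$. By (6) we may assume $\kappa\le\varepsilon\delta b/12$. Let $\mu_h$ and $\mu_h^*$ refer to $\nu_h$. If $|n|=T$ and $0\le n\le\rho n'$ for some $n'\in\mathcal N$ and $\rho\ge1$, then Cauchy–Schwarz gives
$$|\mu_h(n)-\mu(n)|\le\sqrt{T\,h^\top M(n)h}\le\rho\kappa\qquad(h\in\mathcal U).\tag{7}$$
Since $Tp^*\in\mathcal N$ and $p^*$ is also safe under $\nu_h$, this yields $T\mu_h^*\ge T\mu^*-\kappa$.

**Comparing the feasible sets.** Fix $h\in\mathcal U$ and $n\in\mathcal N(\nu_h)$. Put
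$$z=[T\mu^*-R-\mu(n)]^+,\qquad \rho=1+z/B,\qquad n'=\frac{Bn+zn^V}{B+z}.$$
Then $n'\in\mathcal N$ and $n\le\rho n'$. By (7),
$$\mu(n)\ge T\mu_h^*-R-\rho\kappa\ge T\mu^*-R-2\rho\kappa.$$
Thus $\rho-1\le2\rho\kappa/B\le\rho\varepsilon/6$, which gives $\rho\le1+\varepsilon$. We have shown that
$$\text{every }n\in\mathcal N(\nu_h)\text{ satisfies }n\le(1+\varepsilon)n'\text{ for some }n'\in\mathcal N.\tag{8}$$

Applying (7) and (8) to the optimal safe allocation of $\nu_h$ gives $T\mu_h^*\le T\mu^*+2\kappa$. Another use of (7) then shows $\mathcal N^{3\kappa}\subset\mathcal N(\nu_h)$. By Lemma A.2,
$$F_T(\nu_h)\le(1-\varepsilon)^{-1/2}F_T(\nu)\qquad(h\in\mathcal U).\tag{9}$$

**The error bound.** The policy meets the budgets, so $n(h)\in\mathcal N(\nu_h)$ for $h\in\mathcal U$. The vectors dominated by an element of $(1+\varepsilon)\mathcal N$ form a closed convex set. By (8), $\bar n\le(1+\varepsilon)n'$ for some $n'\in\mathcal N$. Therefore
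$$2\Lambda+M(\bar n)\preceq(1+3\varepsilon)\,M\Big(\frac{2\varepsilon n^0+(1+\varepsilon)n'}{1+3\varepsilon}\Big),$$
and the allocation on the right belongs to $\mathcal N$. Lemma A.3 gives
$$\sup_{h\in\mathcal U}\mathrm{err}_{\nu_h}(T)\ge(1+3\varepsilon)^{-1/2}F_T(\nu)-O(T^{-3/2}).$$
The last term is $O(\varepsilon F_T(\nu))$ by (6) and Lemma A.2. Combining this with (9) proves the theorem. $\square$

### A.3. Regular Environments

**Lemma A.4.** *Let $\nu$ be regular.*

*(a) If $H\ne\{0\}$, then $\psi(M(n))\ge\Psi/\sqrt{g(n)}$ for every $n\ge0$.*

*(b) If $\min_{a\in A}n_a=\Omega(t)$ and $\sum_{a\notin A}n_a=o(t)$, then*
$$\psi(M(n))\le(1+o(1))\psi(M_\perp(n))+O(t^{-1/2}),$$
*where the first term is zero if $H=\{0\}$.*

*(c) If $H\neq\{0\}$, $R,\|V\|=o(T)$ and $B_T=R+\langle\lambda,V\rangle>0$, then $F_T(\nu)\sim\Psi/\sqrt{B_T}$.*

*Proof.* (a) We may assume $M(n)$ is invertible. By the Schur complement formula, the $H$-block of $M(n)^{-1}$ dominates $M_\perp(n)^{-1}$. Hence $\psi(M(n))\ge\psi(M_\perp(n))$. Now use (5) and homogeneity.

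(b) Write $x_a=y_a+z_a$ with $y_a\in H^\perp$. For $\alpha\in(0,1)$,
$$x_ax_a^\top\succeq(1-\alpha)z_az_a^\top-\alpha^{-1}y_ay_a^\top.$$
Apply this to the arms outside $A$, with $\alpha\to0$ so slowly that $\alpha^{-1}\sum_{a\notin A}n_a=o(t)$. The arms in $A$ span $H^\perp$. So $M(n)$ dominates the block diagonal matrix with blocks $(1-\alpha)M_\perp(n)$ on $H$ and $\Omega(t)I$ on $H^\perp$. The triangle inequality gives the claim.

(c) Every $n\in\mathcal N$ has $g(n)\le B_T$, so (a) gives the lower bound. For the upper bound, take $n=B_Tw$ outside $A$, where $w$ solves (5). Choose $n_A$ to solve $|n|=T$ and $c_J(n)=V_J$. Then $n=Tp^*+o(T)$. For large $T$, this allocation is nonnegative and satisfies the constraints outside $J$. Its regret is $g(n)-\langle\lambda,V\rangle=R$. Apply (b). $\square$

*Proof of Theorem 3.3.* Put $s=\sqrt{B_T\log T}$, so that $\log T\ll s\ll B_T$. For large $T$, Lemma A.3 applies with $\Lambda=sI$ and $\mathcal U=\{h:\|h\|\le\zeta\}$.

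On $\mathcal U$, the sets $A$ and $J$ are fixed. The nonzero coordinates of $g$ and $\lambda$ change by factors $1+O(\zeta)$. Identity (4) at $\nu_h$ therefore gives $g(n(h))\le(1+O(\zeta))B_T$, and the same bound holds for $\bar n$.

Since the features span, $2sI\preceq M(Cs\mathbf 1)$. Lemmas A.3 and A.4(a) now give
$$\sup_{h\in\mathcal U}\mathrm{err}_{\nu_h}(T)\ge\frac{\Psi}{\sqrt{(1+O(\zeta))B_T+O(s)}}-O(T^{-3/2}).$$
Multiply by $\sqrt{B_T}$ and let $T\to\infty$. $\square$

## B. Theoretical Analysis for Algorithm 1

### B.1. The Reserve and the Plan

By round $t$ of Phase I, each arm has at least $\sqrt t/K-2$ observations from square rounds. By Hoeffding's inequality, all coordinates of $\tilde c$ are within $\delta/4$ of their means, except with probability $O(e^{-\Omega(\sqrt t)})$. When they are, the chosen distribution has cost at most $-(\delta/2)\mathbf 1$. The failure probabilities are summable, so for $t\le T_0$ and each $j$,
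$$\mathcal C_{\nu,j}(t)\le O(1)+2\sqrt t-\delta t/2\le O(1)-\delta t/4.\tag{10}$$

In Phase II, let $\bar e_t=\sum_ap_t(a)e_a$, using the radii at round $t$. Let $\mathcal E$ be the event that all confidence intervals in this phase are valid and
$$\sum_{t\in\text{Phase II}}\bar e_t\le C\sqrt{T_1\log T}.$$
The intervals fail with probability at most $T^{-2}$, by a union bound over arms, coordinates and sample sizes. The radii of the pulled arms sum to $O(\sqrt{T_1\log T})$ on every path. Since $e_a\le2$, Azuma's inequality transfers this bound to $\sum_t\bar e_t$ with failure probability at most $T^{-2}$. Hence $\mathbb P(\mathcal E^c)\le2T^{-2}$.

On $\mathcal E$ we have $(T/T_1)\sum_t\bar e_t=O(\omega)$, and in every round of Phase II,
$$\mu(p_t)\ge\mu^+(p_t)-2\bar e_t,\qquad c(p_t)\le c^-(p_t)+2\bar e_t\mathbf 1.\tag{11}$$
We work on $\mathcal E$ for the rest of this subsection.

**Step (a).** By linear programming duality, some $\lambda\ge0$ satisfies $\mu(p)\le\mu^*+\langle\lambda,c(p)\rangle$ for all $p\in\Delta_K$. Taking $p=p^\delta$ gives $\|\lambda\|_1\le2/\delta$. Since $p^*$ is feasible for the optimistic program, (11) gives
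$$\mu^*\le\mu^+(p_t)\le\mu^*+(2+4/\delta)\bar e_t.$$
Thus $0\le T(\bar\mu-\mu^*)=O(\omega)\le u$. Over this step, the sums of $\mu^*-\mu(p_t)$ and of each $c_j(p_t)$ are at most $O(\omega)$.

**Step (b).** Every element of $\mathcal N^{2u}/T$ is feasible in every round. Lemma A.2 applies because $2u=8\varepsilon b\le\delta b/4$. With the concavity of $\varphi$, it gives
$$T\varphi(M(\bar p))\ge(1-32\varepsilon/\delta)F_T(\nu)^{-2}.\tag{12}$$
By (11) and $\bar\mu\ge\mu^*$,
$$\mu^*-\mu(p_t)\le(R-u)/T+2\bar e_t,\qquad c(p_t)\le V/T+2\bar e_t\mathbf 1.\tag{13}$$
Averaging shows that $\bar p$ satisfies (13) with $2\bar e_t$ replaced by $O(\omega/T)$.

### B.2. Regret and Cost Bounds

In Phase III, the deficits $s\bar p_a-N'_a$ sum to one just before the $s$-th pull. The chosen arm therefore has a positive deficit, and by induction $N'_a\le s\bar p_a+1$ after each pull. Since $|N'|=s$, it follows that
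$$|N'_a-s\bar p_a|\le K.\tag{14}$$

The event $\mathcal E^c$ affects the expected regret and costs by $O(1/T)$. Put $\tau=(t-T_0-T_1)^+$. Summing the bounds above gives
$$\mathcal R_\nu(t)\le2T_0+O(\omega)+\frac\tau T(R-u)\le3\varepsilon b+\frac\tau T(R-4\varepsilon b).$$
This is at most $tR/T+3\varepsilon b$. At $t=T$ we have $\tau/T\in[3/4,1]$, so it is at most $R$.

For $t>T_0$, (10), (13) and (14) give
$$\mathcal C_{\nu,j}(t)\le-\delta\varepsilon b/4+O(\omega)+tV_j/T\le tV_j/T.$$
For $t\le T_0$, the right side of (10) is nonpositive once $t$ exceeds a constant.

### B.3. Statistical Estimation Error

Condition on the history through Phase II, and suppose $\mathcal E$ holds. The Phase III design is then fixed. By (14),
$$M(N')\succeq(T-T_0-2T_1)M(\bar p)-K^2I.$$
Lemma A.1 and (12) give
$$\varphi(M(N'))\ge(1-O(\varepsilon))F_T(\nu)^{-2}-O(1)\ge(1-O(\varepsilon))F_T(\nu)^{-2},$$
where we used $F_T(\nu)^{-2}=\Omega(b)$ and $\varepsilon b\ge1$.

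Least squares has conditional expected error $\psi(M(N'))$, and projection cannot increase it. On $\mathcal E^c$ the error is at most $2$, which contributes $O(T^{-2})=O(\varepsilon F_T(\nu))$. This completes the proof of Theorem 4.1. $\square$

## C. Theoretical Analysis for Algorithm 2

Put $S_i(k)=\sum_{l=k_0}^k\varepsilon_l^i$. Since $\log t_{k+1}=o(k)$, the sequence $\varepsilon_k$ decreases to zero. For large $k$, we have $\log t_{k+1}\le k\varepsilon_k^8$ and $f_k\ge k\varepsilon_k^4/2$. Hence
$$\log t_{k+1}\le2\varepsilon_k^4f_k,\qquad \log t_{k+1}\ll f_k\ll S_2(k)\ll S_1(k)\ll k.\tag{15}$$

Call epoch $k$ *accurate* if every coordinate of its pilot means is within $C_2\varepsilon_k^2$ of the truth. For a large constant $C_2$, (15) and subGaussian concentration show that this fails with probability $O(t_{k+1}^{-10})$. An epoch is *late* if its index exceeds a sufficiently large constant.

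Throughout, $k$ denotes the epoch of round $t$. Write $f(t)=f_k$, $q_t=Q_t/f(t)$ and $\mathcal D(q)=\max_a(\mu_a-\langle q,c_a\rangle)$. In a control round of an accurate epoch,
$$\mu_{a_t}-\langle q_t,c_{a_t}\rangle\ge\mathcal D(q_t)-O(\varepsilon_k^2)(1+\|q_t\|).\tag{16}$$

### C.1. A Drift Lemma

**Lemma C.1.** *Fix $\lambda^\circ\ge0$ and $\rho,\gamma>0$. Suppose that, in control rounds of late accurate epochs,*
$$\|q_t-\lambda^\circ\|\ge\rho\quad\Longrightarrow\quad\langle q_t-\lambda^\circ,c_{a_t}\rangle\le-\gamma\|q_t-\lambda^\circ\|.$$
*Then $\mathbb P(\|q_t-\lambda^\circ\|>2\rho)=O(t^{-4})$.*

*Proof.* Let $Y_i=\|Q_i-f(i)\lambda^\circ\|$. Its increments are bounded by a constant, because $f$ increases by at most one at a time.

Call a control round *ordinary* if it is neither the first nor the last round of its epoch. Projection onto the nonnegative orthant is nonexpansive, so in an ordinary round with $Y_i>0$,
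$$Y_{i+1}\le\|Q_i-f(i)\lambda^\circ+Z_i\|\le Y_i+\frac{2\langle Q_i-f(i)\lambda^\circ,Z_i\rangle+m}{2Y_i}.$$
If the epoch is late and accurate and $Y_i\ge\rho f(i)$, the conditional mean increment is therefore at most $-\gamma/2$.

Epoch $l$ has at most $2K+2+\sqrt{\min\{f_l,\ell_l\}}$ rounds that are not ordinary. An interval of $\tau$ rounds in $[\sqrt t,t]$ thus contains $o(\tau)+o(f(t))$ of them, uniformly as $t\to\infty$. The first term covers the complete epochs, and the second covers the two boundary epochs.

With probability $1-O(t^{-4})$, every epoch meeting $[\sqrt t,t]$ is accurate. Suppose this holds and $Y_t>2\rho f(t)$. Let $i_0$ be the last round in $[\sqrt t,t)$ with $Y_{i_0}\le\rho f(t)$, or $\lceil\sqrt t\rceil$ if there is none. Put $\tau=t-i_0$. In the latter case $Y_{i_0}=O(\sqrt t)=o(\tau)$. So in both cases,
$$Y_t-Y_{i_0}\ge\rho f(t)-o(\tau).$$
The conditional mean increments over $[i_0,t)$ sum to at most $-\gamma\tau/2+o(\tau)+o(f(t))$. For large $t$, the centered increments over this interval must then sum to at least $\rho f(t)/2+\gamma\tau/4$.

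For each fixed $\tau$, Azuma's inequality bounds the probability of this event by $e^{-\Omega(f(t))-\Omega(\tau)}$. Sum over $\tau$ and use $f(t)\gg\log t$. $\square$

### C.2. Cost Analysis

Assumption 2.1 gives $\mathcal D(q)\ge-1+\delta\|q\|$ for $q\ge0$. By (16), control rounds of late accurate epochs satisfy
$$\langle q_t,c_{a_t}\rangle\le3-\tfrac34\delta\|q_t\|.$$
Lemma C.1 therefore applies with $\lambda^\circ=0$, $\rho=12/\delta$ and $\gamma=\delta/2$, uniformly over $\mathcal V$. Thus $\|Q_t\|=O(f_k)$ with probability $1-O(t^{-4})$.

Let $L_t\ge0$ be the total amount added to the queue by truncation at zero through round $t$. Each round adds $O(1)$ to it. Summing the queue updates gives
$$\sum_{i\le t}Z_i=Q_t+kv-S_2(k)\mathbf 1-L_t+O(1).\tag{17}$$
By (15), for large $t$ this is at most $kv-\frac12S_2(k)\mathbf 1$ with probability $1-O(t^{-4})$. The exceptional event adds $O(t^{-3})$ to the expectation. Since $k\le G(t)$, part 1 of Theorem 4.2 follows.

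### C.3. Regret Upper Bound

Let $\nu$ be regular, and put $\bar B=r+\langle\lambda,v\rangle>0$.

**The queue locates the multiplier.** For $q\ge0$, Definition 3.2 gives
$$\mathcal D(q)-\mu^*\ge\chi(q-\lambda),\qquad\text{where }\chi(y)=\max_{a\in A}\langle-y,c_a\rangle.$$
The vector $q-\lambda$ lies in the closed cone $\{y:y_j\ge0\text{ for }j\notin J\}$. On this cone, the $p^*$-average of $\langle-y,c_a\rangle$ equals $\sum_{j\notin J}y_j|c_j(p^*)|\ge0$.

If $\chi(y)\le0$, it follows that $y$ vanishes outside $J$ and that $\langle y,c_a\rangle=0$ for every $a\in A$. The basis condition then forces $y=0$. By compactness, $\chi(y)\ge2\gamma\|y\|$ on the cone for some $\gamma>0$.

Every arm satisfies $\mu_a-\langle\lambda,c_a\rangle\le\mu^*$. Subtracting (16) gives
$$\langle q_t-\lambda,c_{a_t}\rangle\le-2\gamma\|q_t-\lambda\|+O(\varepsilon_k^2)(1+\|q_t-\lambda\|).$$
Hence Lemma C.1 applies with $\lambda^\circ=\lambda$ and any fixed $\rho>0$.

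Call round $t$ *good* if its epoch is late and accurate and $\|q_t-\lambda\|\le2\rho$. Choose $\rho$ small relative to $\min_{a\notin A}g_a$ and $\min_{j\in J}\lambda_j$. Good rounds then have two properties:

- A control pull belongs to $A$, because every other arm has a strictly smaller index.
- No coordinate $j\in J$ is truncated, because $Q_{t,j}\ge f_k\lambda_j/2\ge1+v_j$.

Round $t$ fails to be good with probability $O(t^{-4})$, so the expected number of such rounds is $O(1)$. Control pulls thus contribute $O(1)$ to $g(\mathbb EN(t))$. Also $\mathbb EL_{t,j}=O(1)$ for $j\in J$, and (17) yields
$$\mathcal C_{\nu,j}(t)\ge kv_j-S_2(k)-O(1)\qquad(j\in J).\tag{18}$$

**The design pulls.** In a late accurate epoch $l$, the estimated pair is regular with the true $A$ and $J$. If $H\ne\{0\}$, the estimates of $\bar B$, of $g_a$ for $a\notin A$, and hence of $\Psi$ have relative error $O(\varepsilon_l^2)$. Also $|\hat w|=O(1)$, so the size cap is inactive. Therefore
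$$g(n^{(l)})\le(1-\varepsilon_l+O(\varepsilon_l^2))\bar B,\qquad \varphi(M_\perp(n^{(l)}))\ge(1-O(\varepsilon_l))\bar B/\Psi^2.\tag{19}$$
If $H=\{0\}$, then $n^{(l)}=0$ and the first inequality still holds. Early and inaccurate epochs contribute $O(1)+\sum_lO(\sqrt{\ell_l}\,t_{l+1}^{-10})=O(1)$ to $\mathbb Eg(W)$.

Pilot pulls contribute $O(f_k)$ to $g(N(t))$. Adding the three kinds of pulls gives
$$g(\mathbb EN(t))\le\bar B(k-S_1(k))+O(S_2(k)).$$
By (4), (15) and (18), for large $t$,
$$\mathcal R_\nu(t)\le kr-\bar BS_1(k)+O(S_2(k))\le rG(t).$$

### C.4. Statistical Estimation Error

Let $\mathcal E_t$ be the event that all rounds in $[\sqrt t,t]$ are good and $\|\sum_{i\le t}Z_i-c(N(t))\|\le t^{2/3}$. The preceding bounds and Azuma's inequality give $\mathbb P(\mathcal E_t^c)=O(1/t)$.

By the size cap, pilot and design pulls number $o(t)$ on every path. So on $\mathcal E_t$, the arms outside $A$ receive $o(t)$ pulls. On this event $L_{t,J}=O(\sqrt t)$, and (17) gives $c_J(N(t))=o(t)$. The basis condition now implies $N(t)=tp^*+o(t)$. Hence the non-pilot counts $N'$ satisfy the hypotheses of Lemma A.4(b).

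Suppose $H\ne\{0\}$. With probability $1-O(k^{-4})$, all epochs $l$ with $\sqrt k\le l<k$ are accurate. Superadditivity and (19), with Lemma A.1 to account for rounding, then give
$$\varphi(M_\perp(N'))\ge\sum_{\sqrt k\le l<k}\varphi(M_\perp(n^{(l)}))-O(1)\ge(1-o(1))\,k\bar B/\Psi^2.$$

Pilot rounds occur at deterministic times. The actions and the two events above are determined by the pilot noise and the costs, which are independent of the non-pilot noise. Conditionally on the pilot noise and the costs, least squares therefore has expected error $\psi(M(N'))$. The projected estimator always has error at most $2$. By Lemma A.4(b),
$$\mathrm{err}_\nu(t)\le\frac{(1+o(1))\Psi}{\sqrt{k\bar B}}+O(t^{-1/2})+O(k^{-4}).$$
The last term is absorbed by the first, and $k\sim G(t)$. If $H=\{0\}$, only $\mathcal E_t$ is needed, and the error is $O(t^{-1/2})$.

The constants in C.3 and C.4 depend on the environment only through bounds on the inverse basis matrix, the positive coordinates of $p^*$, $\lambda$ and $g$, and the numbers $\gamma$ and $\bar B$. These bounds hold uniformly on a small neighborhood of $(\theta,c)$. This completes the proof of Theorem 4.2. $\square$

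## D. Proof of Corollary 4.3

**(a)** Take $b=R$ and $\varepsilon=(C_0\sqrt{T\log T}/R)^{2/3}$. Theorem 4.1 gives the upper bound.

For the lower bound, let $\nu\in\mathcal V$, and obtain $\nu^\circ$ by replacing $\theta$ with $(1-\varepsilon)\theta$. This multiplies the regret of every allocation by $1-\varepsilon$. So $n\in\mathcal N(\nu^\circ)$ implies $(1-\varepsilon)n+\varepsilon Tp^*\in\mathcal N(\nu)$. Hence $F_T(\nu^\circ)\ge\sqrt{1-\varepsilon}\,F_T(\nu)$. Apply Theorem 3.1 at $\nu^\circ$ and take the supremum over $\nu$.

**(b)** Put $E=\min\{R,V+\delta R\}$. Spread $E/4$ pulls uniformly, allocate $R/4$ according to $p^\delta$, and allocate the rest according to $p^*$. The regret is at most $(E+R)/2\le R$, and the cost is at most $(E-\delta R)/4\le V$. Lemma A.1 gives $F_T=O(E^{-1/2})$.

For the converse, let $x_a$ be a longest feature and take $\theta=x_a$. Every arm with a different feature has a strictly smaller mean. We use two choices of costs.

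First let all costs equal $-1$. A feasible allocation gives $O(R)$ pulls to features other than $x_a$. So $\lambda_{\min}(M(n))=O(R)$, and $F_T=\Omega(R^{-1/2})$.

Next choose $a'$ with gap $\Gamma=\mu_a-\mu_{a'}>0$. Set $c_a=\delta$, $c_{a'}=-\delta$, and all other costs to $1$. Since $\mu^*\ge\mu_a-\Gamma/2$, the regret budget forces $n_{a'}\le T/2+R/\Gamma$. If $n_o$ is the total allocation outside $\{a,a'\}$, the cost budget gives
$$(1-\delta)n_o\le V+\delta(2n_{a'}-T)\le V+2\delta R/\Gamma.$$
Since $d\ge3$, some unit vector is orthogonal to both $x_a$ and $x_{a'}$. Hence $\lambda_{\min}(M(n))\le n_o$, and $F_T=\Omega((V+\delta R)^{-1/2})$. None of the constants in this part depends on $\delta\le1/2$.

**(c)** By the uniformity in Theorem 4.2, Algorithm 2 meets the budgets on $\mathcal B_\zeta(\nu)$ for small $\zeta$ and large $T$. On this ball, $\Psi$ and $r+\langle\lambda,v\rangle$ vary by factors $1+O(\zeta)$. The algorithm's largest error there is thus at most $(1+O(\zeta)+o(1))\Psi(\nu)/\sqrt{B_T}$, which matches Theorem 3.3. $\square$
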